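# On the I/O Complexity of Parallel Hybrid Integer Multiplication with Replicated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower and upper bounds are derived for the bandwidth cost of non-uniform hybrid algorithms that multiply two $n$-digit integers by combining Toom-$k$ and standard multiplication. Each of $P$ processors has unbounded memory and initially holds up to $S\le(1-\varepsilon)n$ digits of each input, possibly with replication. We assume that $k$ and the finite evaluation points are bounded and that $n$ is at least a large constant times $P^2$. The lower bounds hold for all implementations, and the upper bounds for the textbook one.

For every such algorithm, our bounds match up to constant factors in the cost and in $S$. Without replication they match up to a constant factor in the cost alone. This shows how far De Stefani's memory-independent lower bound can be improved.

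The cost depends polynomially on two features that earlier bounds could ignore. The first is the choice of evaluation points. Fully recursive Toom-$k$ costs $\Theta(n/P^{\log_{2k-1}k})$ for all $S$ if it avoids $0$ and $\infty$, while Karatsuba's algorithm costs $\Theta(n^2/(PS))$ for $S=n/P^{\theta}$ with $0<\theta<1/3$. The second is recomputation. It can reduce the cost by a factor $\Theta(\sqrt P)$, and by no more.

## 1 Introduction

Keeping several copies of the input is a common way to reduce communication in parallel computations. In this paper we determine how much such copies are worth for integer multiplication.

We consider the hybrid algorithms of De Stefani [3], in which each sub-problem is solved either by a standard (quadratic) algorithm or by a Toom-$k$ step, with the choice made separately for each sub-problem. Let $\omega=\log_k(2k-1)$. Theorem 10 of [3] bounds the bandwidth cost from below when each processor initially holds at most $S=\alpha n/P$ digits of each input, for any $\alpha\in[1,P]$. That bound is a term determined by the recursion, minus $S$. For fully recursive Toom-$k$ the first term is $O(n/P^{1/\omega})$, so the bound is vacuous once $S$ exceeds this order.

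Subtracting $S$ treats a stored input digit as though it could replace any received word. A stored digit is much less useful than that, because each operand digit of a sub-problem combines many input digits. How many it combines depends on how often the points $0$ and $\infty$ were used to generate the sub-problem. Accounting for this gives bounds for the whole range of $S$.

**Previous and Related Work:** Hong and Kung [7] introduced I/O complexity and dominator sets. Memory-independent bounds were developed for matrix multiplication by Ballard et al. [1]. Bilardi and De Stefani [2] proved I/O lower bounds for Toom-Cook algorithms, allowing recomputation, through the partial Grigoriev flow of multiplication. De Stefani [3] extended them to hybrid algorithms with the maximal sub-problem technique of [4]. We use the flow lemma of [2], and we follow [3] in charging communication to the outputs and summation trees of disjoint sub-problems.

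Parallel algorithms for evenly distributed inputs are given in [5] for standard and Karatsuba multiplication, and in [10] for Toom-$k$. Ju, Zhang and Solomonik [9] obtain the bound $\Omega(n/P^{1/\omega})$ for nested Toom-$k$ convolution with arbitrary additions, assuming evenly distributed inputs and no recomputation. To our knowledge, no earlier lower bound for Toom-Cook algorithms with unbounded memory remains nontrivial for large $S$.

For classical matrix multiplication, the trade-off between replication and communication is well understood [8, 12]. Our formula for standard integer multiplication is the expected analogue. Trading repeated work for communication is also an old idea [11]. De Stefani and Gupta [6] show that recomputation reduces the I/O of certain dynamic programs. For hybrid integer multiplication with bounded $k$, the known sequential bounds show that it saves at most a constant factor [2, 3].

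**Our results:** We assume bounded $k$, bounded finite evaluation points, $S\le(1-\varepsilon)n$, and $n\ge c_0P\log_2P$ for a large constant $c_0$. Upper bounds refer to the textbook implementation, and those that use replication also require $n\ge P^2$. From the recursion tree of an algorithm we define an explicit function $W^*(S)$, and we prove the following.

1. With replication, the cost lies between $\Omega(W^*(cS))$, for a constant $c$, and $O(W^*(S/3))$ (Theorems 6 and 9). It is $\Theta(W^*(S))$ if the points $0$ and $\infty$ are avoided, or if the algorithm is uniform and $S\le n/P^{\Omega(1)}$ (Corollary 10).
2. Without replication, every layout whose largest share is $S$ has cost $\Theta(W^*(0)+S)$ (Theorems 7 and 9). In this case the term that [3] subtracts can be added instead.
3. Without recomputation, replication gives no asymptotic benefit to any uniform algorithm with at least one Toom step (Theorem 8). The largest factor that recomputation can save is $\Theta(\sqrt P)$ (Corollary 12).

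For uniform algorithms that recurse to size at most $n/P$, and $S=n/P^\theta$, the cost is $n/P^{\tau+o(1)}$ with an explicit exponent $\tau$ (Corollary 11). The table gives $\tau$ for $k=2$, with decimals rounded. A larger $\tau$ means less communication.

| Range of $\theta$ | Bound of [3] | Points $1,-1,2$ | Points $0,1,\infty$ (Karatsuba) |
|---|---|---|---|
| $(0.631,\ 1]$ | $0.631$ | $0.631$ | $0.631$ |
| $(0.421,\ 0.631)$ | vacuous | $0.631$ | $0.631$ |
| $(1/3,\ 0.421)$ | vacuous | $0.631$ | from $2/3$ to $0.631$ |
| $(0,\ 1/3)$ | vacuous | $0.631$ | $1-\theta$ |

Hence no bound that ignores the evaluation points can be tight for all $S$.

As in [3], the cost is the number of words exchanged by the busiest processor, and the initial layout is free. Our upper bounds concern this cost and make no claim on parallel time. Some of the schedules repeat entire sub-problems.

## 2 Preliminaries

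We compute $C=A\times B$ for nonnegative integers with $n$ digits in base $s\ge2$. Digits are indexed from the least significant, $A[0]$. An algorithm is represented by a computational directed acyclic graph (CDAG). Its input vertices are the digits of $A$ and $B$, and each other vertex holds one word that is a function of its predecessors.

A word takes at most $s^w$ values, for a constant $w$. As in [3], an elementary product or a partial sum of such products occupies one word. This is possible with constant $w$ if digits have $\Omega(\log n)$ bits, or if the standard sub-problems have constant size.

**Dominator sets:** A set $D$ *dominates* $Z$ with respect to $X$ if it meets every path from $X$ to $Z$. In a multiplication of $r$-digit integers, we say that $A[i]$ and $C[j]$ are *paired* if $0\le j-i<r$. We use the following form of the flow lemma of [2], whose proof is included in Appendix A.

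**Lemma 1.** *Consider a CDAG that multiplies $r$-digit integers. Let $X$ be a set of digits of $A$ and $Z$ a set of digits of $C$, such that $N$ elements of $X\times Z$ are paired. Every dominator of $Z$ with respect to $X$ has at least $N/(wr)$ vertices.*

**Machine model:** There are $P\ge2$ processors with unbounded memories. A *layout* assigns each input digit to at least one processor, which *holds* it. The layout is *partitioned* if each digit has exactly one holder. Its *largest share* is the maximum number of digits of one input held by one processor.

A processor *knows* a vertex if it holds, receives or computes it. It may compute a vertex once it knows the predecessors, and it may send a known vertex to another processor. A *schedule* is a sequence of such steps, independent of the input values, that computes every non-input vertex. It is *without recomputation* if no vertex is computed twice.

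The *cost* of a schedule is the maximum, over processors, of the number of words sent and received. We write $IO_{\mathcal A}(P,S)$ for the minimum cost of algorithm $\mathcal A$ over all schedules and all layouts with largest share at most $S$. We write $IO^{nr}_{\mathcal A}(P,S)$ for the minimum without recomputation. Dividing a lower bound by the maximum message length gives a lower bound on the number of messages.

We fix $\varepsilon\in(0,1/2]$ and assume throughout that
$$n\ge c_0P\log_2P,\qquad \lceil n/P\rceil\le S\le(1-\varepsilon)n .$$
The sufficiently large constant $c_0$ and all implicit constants depend only on $\varepsilon$, $w$, and the constants $K$ and $g$ introduced next.

## 3 Hybrid algorithms and their CDAGs

Let $\mathfrak H_K$ be the class of hybrid algorithms of [3] in which every Toom step has $2\le k\le K$ and evaluation points in $\{-K,\dots,K\}\cup\{\infty\}$. Such an algorithm has a finite tree of sub-problems. A sub-problem $v$ has operands $A_v,B_v$ of $n_v$ digits, product $C_v$, and depth $d_v$. It is of one of two kinds.

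**Standard sub-problems:** Each product $A_v[i]B_v[j]$ is a vertex whose predecessors are the two digits. The products with the same value of $i+j$ form a *column* and are the leaves of a summation tree. The $2n_v-1$ trees are vertex-disjoint. Carries may be handled in any way.

**Toom sub-problems:** The operand $A_v$ is cut into blocks $a_0,\dots,a_{k-1}$ of $\lceil n_v/k\rceil$ digits, the last possibly shorter. There is one child $u$ for each of $2k-1$ distinct points $x$. Its operand is $A_u=|\sum_i a_ix^i|$, or $A_u=a_{k-1}$ if $x=\infty$, and likewise for $B_u$. The sizes satisfy $|n_u-n_v/k|\le g$ for a constant $g$. An *encoder* computes these operands and their signs. A *decoder* computes $C_v$ from the signs and the children's products. We call the points $0$ and $\infty$ *degenerate*, since they only select a block.

**Properties of the CDAG:** In the recursive construction of [3], each sub-problem $v$ has a sub-CDAG $G_v$ that correctly multiplies all $n_v$-digit operands. Its vertices other than the operand digits are called *inner*, and they include the digits of $C_v$. All predecessors of inner vertices lie in $G_v$.

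A set of sub-problems is an *antichain* if none of them descends from another. The sub-CDAGs of an antichain have disjoint sets of inner vertices. A child at a degenerate point may use a block of its parent's vertices as its operand. The operands of any other child are inner vertices of the parent. Our lower bounds use no further details of the implementation.

**The textbook implementation:** For upper bounds we fix the following CDAG, which does not depend on $P$ or $S$.

- Each column is added in order of increasing $i$, and one final pass propagates the carries.
- At a degenerate point, the child uses its block directly.
- At any other point, the encoder computes $\sum_i a_ix^i$ in one pass with a carry. A second pass, with a borrow, negates the result if it is negative.
- The decoder performs $O(1)$ digit-by-digit additions, negations, multiplications by constants and exact divisions by constants.

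The encoder and decoder of $v$ then have $O(n_v)$ vertices of bounded in-degree.

We call an algorithm *uniform* if all its Toom steps use the same $k$ and the same points, and all its standard sub-problems have the same depth $\ell$. For such an algorithm we write $q=2k-1$ and $n_0=n/k^\ell$.

## 4 Hard sub-problems and their properties

**Definition 1.** Suppose the path from the root to $v$ uses parameters $k_1,\dots,k_d$ and points $x_1,\dots,x_d$. The *nominal size* and the *support* of $v$ are
$$m_v=\frac{n}{\prod_j k_j},\qquad \sigma_v=\frac{n}{\prod_{j:\,x_j\in\{0,\infty\}}k_j}.$$

By induction $|n_v-m_v|\le2g$, and clearly $m_v\le\sigma_v$. Apart from carries, $\sigma_v$ is roughly the number of input digits that contribute to $A_v$.

A processor can obtain the operands of $v$ by receiving about $m_v$ words, or by holding about $\sigma_v$ digits. The sub-problems that force communication are those for which it can do neither.

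**Definition 2.** For $W>0$ and $T\ge0$, a sub-problem $v$ is *$(W,T)$-hard* if $m_v>W$ and $\sigma_v\ge T$. Its *weight* is then
$$\psi_v(W,T)=\begin{cases}m_v&\text{if $v$ is a Toom sub-problem,}\\ m_v\min\{m_v/W,\ \sigma_v/T\}&\text{if $v$ is standard,}\end{cases}$$
where $\sigma_v/0=\infty$. Let $\Psi(W,T)$ be the total weight of the $(W,T)$-hard sub-problems, and let
$$W^*(T)=\min\{W\ge n/P:\ \Psi(W,T)\le PW\}.$$

Ancestors of hard sub-problems are hard, and $\psi_v\ge m_v$. The function $\Psi$ is non-increasing in both arguments, right-continuous in $W$, and zero for $W\ge n$. Hence $W^*$ is well defined, non-increasing and at most $n$.

For a uniform algorithm, a geometric sum gives $\Psi(W,0)=\Theta(W(n/W)^\omega)$ when $n_0\le W<n$. When $W<n_0$, it gives $\Psi(W,0)=\Theta(q^\ell n_0^2/W)$. Thus
$$W^*(0)=\begin{cases}\Theta(n/P^{1/\omega})&\text{if }q^\ell\ge P,\\ \Theta\big(n_0\sqrt{q^\ell/P}\big)&\text{otherwise.}\end{cases}\tag{1}$$
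This is the bound proved in [3, Theorem 11] for $S=O(n/P)$.

For the next three lemmas, fix a layout with largest share at most $S$ and a schedule of cost $Q$. Let $r_{p,v}$ be the number of inner vertices of $G_v$ that processor $p$ receives, and let $r_v=\sum_p r_{p,v}$. The lemmas also hold with $A$ and $B$ exchanged. The proofs for this section are in Appendix A.

The first lemma is the main new step. It shows that, for sub-problem $v$, a held digit is worth only $m_v/\sigma_v$ operand digits.

**Lemma 2.** *There is a constant $c_1$ such that, for every sub-problem $v$, each processor knows at most*
$$\kappa_v=\frac{m_v}{\sigma_v}S+wQ+c_1(d_v+1)$$
*digits of $A_v$.*

Let $h_v=\lfloor\varepsilon n_v/4\rfloor$, and let $Z_v$ consist of the $2h_v$ digits $C_v[j]$ with $n_v-h_v\le j<n_v+h_v$.

**Lemma 3.** *If $p$ knows at most $(1-\varepsilon/2)n_v$ digits of $A_v$, then it knows at most $4wr_{p,v}/\varepsilon$ digits of $Z_v$.*

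**Lemma 4.** *If $v$ is standard and each processor knows at most $\kappa$ digits of $A_v$, then $n_v^2\le\kappa(2n_v+r_v)$.*

The last lemma concerns only the recursion tree.

**Lemma 5.** *For all $W$ and $T$ there is an antichain $F$ of $(W/K,T/K)$-hard sub-problems with $\sum_{v\in F}\psi_v(W/K,T/K)\ge\Psi(W,T)/3$.*

## 5 I/O lower bounds

**Theorem 6.** *Let $\mathcal A\in\mathfrak H_K$.*

*(i) If $W\ge n/(KP)$, $S\le(1-\varepsilon)T$, and $F$ is an antichain of $(W,T)$-hard sub-problems, then*
$$IO_{\mathcal A}(P,S)=\Omega\Big(\min\Big\{W,\ \frac1P\sum_{v\in F}\psi_v(W,T)\Big\}\Big).$$

*(ii) $IO_{\mathcal A}(P,S)=\Omega(W^*(2KS))$.*

*Proof.* (i) Consider a schedule of cost $Q$. We may assume $Q\le\varepsilon W/(8w)$, since otherwise the claim holds.

Let $v\in F$. From $m_v>n/(KP)$ we get $d_v\le\log_2(KP)$. Since $W\ge(c_0/K)\log_2P$, we have $c_1(d_v+1)\le\varepsilon W/8$ for large $c_0$. Therefore
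$$\kappa_v\le(1-\varepsilon)\frac{m_vT}{\sigma_v}+\frac{\varepsilon W}{4}.\tag{2}$$
As $v$ is hard, (2) gives $\kappa_v\le(1-3\varepsilon/4)m_v\le(1-\varepsilon/2)n_v$, again for large $c_0$. By Lemma 2, every processor satisfies the hypothesis of Lemma 3. Each digit of $Z_v$ is known to some processor, so
$$r_v\ge\frac{\varepsilon|Z_v|}{4w}=\Omega(m_v).$$

If $v$ is standard, Lemma 4 now gives $n_v^2/\kappa_v\le2n_v+r_v=O(r_v)$. By (2), $\kappa_v\le\max\{W,\ m_vT/\sigma_v\}$. Thus $r_v=\Omega(\psi_v(W,T))$ for both kinds of sub-problem.

The inner vertex sets of the members of $F$ are disjoint, so $\sum_{v\in F}r_v\le PQ$. This proves (i).

(ii) Apply (i) to the root alone, with $W=n/P$ and $T=n$. This gives $IO_{\mathcal A}(P,S)=\Omega(n/P)$, so we may assume that $W=W^*(2KS)/2$ is at least $n/P$. Then $\Psi(W,2KS)>PW$. Lemma 5 provides an antichain of $(W/K,2S)$-hard sub-problems of total weight at least $PW/3$. Part (i) applies to it, because $\varepsilon\le1/2$. ∎

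### 5.1 Lower bounds assuming a partitioned input

**Theorem 7.** *Let $\mathcal A\in\mathfrak H_K$. For every partitioned layout with largest share exactly $S$, every schedule has cost $Q=\Omega(W^*(0)+S)$.*

*Proof.* We first show $Q=\Omega(S)$. By symmetry, let processor $p$ hold a set $X$ of $S$ digits of $A$. Write $Z$ and $h$ for $Z_v$ and $h_v$ at the root. We may assume $Q\le\varepsilon n/2$ and $4wQ/\varepsilon\le h/2$, since otherwise $Q=\Omega(n)$.

Processor $p$ knows at most $S+Q\le(1-\varepsilon/2)n$ digits of $A$. By Lemma 3, it knows at most $h/2$ digits of $Z$. Let $Z'$ consist of the other digits of $Z$.

Every digit $A[i]$ is paired with at least $h$ digits of $Z$: with the lower $h$ if $i\le n-h$, and with the upper $h$ otherwise. So at least $Sh/2$ elements of $X\times Z'$ are paired.

On any path from $X$ to $Z'$, take the first vertex known to a processor other than $p$. It exists because the last vertex is such a vertex. It either belongs to $X$ or has a predecessor known only to $p$. In both cases no other processor holds or computes it, so $p$ must send it. The vertices sent by $p$ therefore dominate $Z'$ with respect to $X$, and Lemma 1 gives $Q\ge Sh/(2wn)=\Omega(S)$.

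For the other term, note that $\Psi(W,T)=\Psi(W,0)$ whenever $W\ge T$, since $\sigma_v\ge m_v$. Hence $W^*(0)\le\max\{W^*(2KS),\,2KS\}$. Both quantities are $O(Q)$, by Theorem 6 and the first part. ∎

### 5.2 Lower bounds assuming no recomputation

**Theorem 8.** *If $\mathcal A\in\mathfrak H_K$ is uniform with $\ell\ge1$, then $IO^{nr}_{\mathcal A}(P,S)=\Omega(W^*(0))$.*

*Proof.* The root has at least three children, so some child $u$ has a non-degenerate point, and $\sigma_u=n$. Consider a schedule of cost $Q$ without recomputation. If $Q=\Omega(n)$ we are done. Otherwise, Lemma 2 shows that each processor knows at most $(1-\varepsilon/2)n_u$ digits of $A_u$, and likewise of $B_u$.

Each of these digits is computed by exactly one processor, which we regard as its holder. Keep only the evaluations of inner vertices of $G_u$ and the messages that carry vertices of $G_u$. This gives a schedule for $G_u$ with a partitioned layout and cost at most $Q$.

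For large $c_0$, Theorem 7 applies to $G_u$ with $\varepsilon/2$ in place of $\varepsilon$. The algorithm for $u$ is uniform, with size $\Theta(n)$ and depth $\ell-1$. By (1), its value of $W^*(0)$ has the same order as that of $\mathcal A$. ∎

### 5.3 On the tightness of the bounds

**Theorem 9.** *Let $\mathcal A\in\mathfrak H_K$ have the textbook implementation.*

*(i) If $n\ge P^2$, then $IO_{\mathcal A}(P,S)=O(W^*(S/3))$.*

*(ii) Every partitioned layout with largest share $S$ has a schedule without recomputation of cost $O(W^*(0)+S)$.*

*Proof.* Let $T=S/3$ in case (i) and $T=0$ in case (ii). Let $W=\lceil cW^*(T)\rceil$ for a large constant $c$, so that $\Psi(W,T)\le PW/c$. In this proof, hard means $(W,T)$-hard. We start from a partitioned *base layout*, which is balanced in case (i) and is the given layout in case (ii).

We cover the non-input vertices by sets called *tasks*, which may overlap. A task may hold some input digits. It *imports* the predecessors of its vertices that it neither contains nor holds. Each imported vertex has one *provider*: its holder in the base layout if it is an input, and otherwise a task that contains it.

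**Rebuilding operands.** Suppose $m_v>W$ and all proper ancestors of $v$ are hard. We claim that in case (i) a task can obtain any interval of $r$ digits of $A_v$ by holding at most $r\sigma_v/m_v$ digits of $A$ and importing $O(W)$ vertices.

Follow the path from $v$ to the root. At a degenerate point, an interval of the child's operand is an interval of the parent's. At any other point, it is computed from at most $k$ intervals of the parent's operand, of no greater length. This needs three further vertices: the sign, and the carry and borrow entering the interval.

At the root there are thus at most $\sigma_v/m_v$ intervals. By a geometric sum, the number of further vertices is $O(\sigma_v/m_v)$, and they lie in encoders of hard sub-problems. Finally, $\sigma_v/m_v\le n/W\le P\le W$, because $n\ge P^2$. This proves the claim, which also holds for $B_v$.

**The tasks.** There are four types.

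1. For a hard Toom sub-problem $v$, split its encoder and decoder into $O(m_v/W)$ tasks of at most $W$ vertices. Each task provides its own vertices. Treat the final carry pass of each hard standard sub-problem in the same way.

2. Suppose $m_v\le W$, and $v$ is the root or has a hard parent. One task contains all inner vertices of $G_v$. It imports the operands and provides $C_v$.

3. Suppose $m_v>W$, $\sigma_v<T$, and $v$ has a hard parent. Create $\lceil2n_v/W\rceil$ tasks. Each rebuilds both operands, computes all of $G_v$, and provides its own group of at most $W$ digits of $C_v$. It holds at most $n_v\sigma_v/m_v\le2T$ digits of each input.

4. For a hard standard sub-problem $v$, let $L=\max\{W,\lfloor m_vT/\sigma_v\rfloor\}$. Divide the indices of $A_v$ into intervals of length $L$, and the columns into intervals of length $W$. For each pair of intervals, one task contains the corresponding products and additions. There are $O(\psi_v(W,T)/W)$ such tasks.

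   Each of them imports at most $W$ running sums and provides at most $W$. It uses an interval of at most $2L$ digits of each operand. If $L=W$, it imports these digits. Otherwise it rebuilds them, holding at most $2L\sigma_v/m_v\le2T$ digits of each input.

These tasks cover all non-input vertices, and each imports and provides $O(W)$ vertices. If the root is not hard, there is a single task, of type 2. Otherwise there are $O(\Psi(W,T)/W)$ tasks, since those of types 2 and 3 can be charged to the hard parent. For large $c$ there are at most $P$ tasks, and we give each its own processor.

**Layout and cost.** A task holds digits only if $T>W\ge\lceil n/P\rceil$. Its processor then holds at most $2T+\lceil n/P\rceil\le S$ digits of each input, so the layout is admissible.

Evaluate the vertices in one global topological order. Pass each imported vertex from its provider along a chain through the processors that import it. A processor then sends at most one word for each vertex that it provides or imports. The cost is $O(W)$ in case (i) and $O(W+S)$ in case (ii).

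In case (ii) there are no tasks of type 3, and $L=W$ always. The tasks are therefore disjoint, and nothing is recomputed. ∎

In the remaining results, $\mathcal A\in\mathfrak H_K$ has the textbook implementation and $n\ge P^2$. Constants may also depend on $\theta$ where it appears.

**Corollary 10.** *We have $IO_{\mathcal A}(P,S)=\Theta(W^*(S))$ in each of the following cases:*

*(a) $\mathcal A$ uses no degenerate point;*

*(b) $\mathcal A$ is uniform and $S\le n/P^\theta$ for a fixed $\theta>0$.*

*Proof.* We use the following observation. If $\Psi(W,T')\le\beta\Psi(W,T)$ for all $W\ge n/P$, with $\beta\ge1$, then $W^*(T')\le\beta W^*(T)$.

(a) Every support equals $n$. For $T\le n$, hardness therefore does not depend on $T$, and scaling $T$ changes each weight by at most the same factor. So $W^*(S/3)\le3W^*(S)$, which gives the upper bound.

For the lower bound, we may assume $W=W^*(S)/2\ge n/P$. Apply Lemma 5 to $(W,S)$. The resulting antichain is also $(W/K,\,S/(1-\varepsilon))$-hard, with total weight $\Omega(PW)$. Theorem 6(i) applies.

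(b) We may assume that $P$ is large, since otherwise both sides are $\Theta(n)$. Let $z$ be the number of degenerate points, and let $y=q-z\ge1$. The number of sub-problems at depth $d$ with support $n/k^e$ is
$$N(d,e)=\binom de z^ey^{d-e}.$$
Thus $N(d,e+1)\le\frac{2d}{e+1}N(d,e)$.

Let $W\ge n/P$, and let $e_0=\lfloor\log_k(n/(2KS))\rfloor=\Omega(\log P)$. Lowering $T$ from $2KS$ to $S/3$ multiplies existing weights by at most $6K$. Each newly hard sub-problem has $d\le\log_2P$, satisfies $e_0<e\le e_0+O(1)$, and has weight at most $6Km_v$. At each depth there are therefore $O(N(d,e_0))$ new ones, while $N(d,e_0)$ were already hard. Hence $\Psi(W,S/3)=O(\Psi(W,2KS))$, and Theorems 6 and 9 match. ∎

By (a), standard multiplication costs $\Theta(\min\{n/\sqrt P,\ n^2/(PS)\})$. For deep recursion we obtain the following, proved in Appendix B. With $z$ and $y$ as above, put
$$\varphi(a,b)=b\log_k\frac{za}{b}+(a-b)\log_k\frac{ya}{a-b}.$$

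**Corollary 11.** *Let $\mathcal A$ be uniform with $n_0\le n/P$. If $z=0$, then $IO_{\mathcal A}(P,S)=\Theta(n/P^{1/\omega})$ for all admissible $S$.*

*If $z\ge1$, fix $\theta\in(0,1]$ and let $S=\lceil n/P^\theta\rceil$. Then $IO_{\mathcal A}(P,S)=n/P^{\tau+o(1)}$ as $P\to\infty$, where:*

- *$\tau=1/\omega$ if $\theta\ge z/(q\omega)$;*
- *$\tau=1-\theta$ if $k=z=2$ and $\theta\le1/3$;*
- *otherwise, $\tau$ is the unique solution of $\varphi(\tau,\theta)=1$ with $\tau>\theta$.*

*In the first two cases, if the inequality on $\theta$ is strict, the cost is $\Theta(n/P^\tau)$.*

**Corollary 12.** *We always have $IO^{nr}_{\mathcal A}(P,S)=O(\sqrt P\cdot IO_{\mathcal A}(P,S))$. This ratio is attained by one Karatsuba step followed by standard multiplication. For even $n$ and $S=n/2$, that algorithm has*
$$IO^{nr}_{\mathcal A}(P,S)=\Theta(n/\sqrt P),\qquad IO_{\mathcal A}(P,S)=\Theta(n/P).$$
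*The smaller cost is achieved with $O(n^2/P)$ operations per processor and with no elementary product repeated.*

*Proof.* Since $(2k-1)/k^2\le3/4$, we have $\sum_v m_v^2\le4n^2$. Hence $\Psi(W,0)\le4n^2/W$ and $W^*(0)\le2n/\sqrt P$. Theorem 9(ii), applied to a balanced layout, gives $IO^{nr}_{\mathcal A}=O(n/\sqrt P)$. Theorem 6 gives $IO_{\mathcal A}=\Omega(n/P)$.

In the example, Theorem 8 and (1) give $IO^{nr}_{\mathcal A}=\Omega(n/\sqrt P)$. Also $\Psi(W,n/6)=O(n)$, so Theorem 9(i) gives cost $O(n/P)$. Every support is at least $n/2$, so that schedule has no task of type 3 and repeats only encoder vertices. Each of its tasks has $O(nW)=O(n^2/P)$ vertices. ∎

## 6 Conclusion

We have characterized the bandwidth cost of hybrid integer multiplication with replicated inputs, for bounded Toom parameters and $n\ge P^2$. The characterization holds up to constant factors in the cost and, in general, in $S$. It shows that the benefit of replication depends on the evaluation points and on recomputation.

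Two questions remain open. For deep Karatsuba recursion, our schedules repeat whole sub-problems, and we do not know the best cost under a limit on total work. For $n<P^2$, the carries needed to rebuild an operand may exceed the communication budget, and we do not know whether Theorem 6 is still tight.

## A Proofs of the lemmas

*Proof of Lemma 1.* Some difference $t\in\{0,\dots,r-1\}$ occurs as $j-i$ in at least $N/r$ of the pairs. Set $B=s^t$, and set the digits of $A$ outside $X$ to zero. As $X$ varies, $Z$ takes at least $s^{N/r}$ values. These are determined by the values on a dominator $D$, which has at most $s^{w|D|}$ assignments. ∎

*Proof of Lemma 2.* We find $\sigma_v/m_v$ disjoint intervals of $A$, each of which maps injectively to $A_v$ when the other digits are zero.

Let $v_0,\dots,v_d=v$ be the path from the root. Let step $j$ have parameter $k_j$, point $x_j$ and block length $b_j$, and write $m_j=m_{v_j}$. Then $m_j-g\le b_j\le m_j+g+1$. Put
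$$t=\big\lfloor m_d-\big(K^2+K(g+1)\big)d-2g\big\rfloor .$$
We have $n_v-t\le c_1(d+1)$ for a constant $c_1$. The lemma is therefore trivial if $t\le0$, and we assume $t\ge1$.

Choose a block index $i_j\in\{0,\dots,k_j-1\}$ at each step, subject to $i_j=0$ if $x_j=0$ and $i_j=k_j-1$ if $x_j=\infty$. There are exactly $\sigma_v/m_v$ choices. For each choice define
$$o_j=\sum_{l>j}i_lb_l,\qquad \gamma_j=\prod_{l\le j:\ x_l\notin\{0,\infty\}}|x_l|^{i_l}.$$
Then $1\le\gamma_j\le s^{K^2d}$. Since $\sum_{l>j}(k_l-1)m_l=m_j-m_d$, we have $o_j\le m_j-m_d+K(g+1)d$. Hence
$$K^2d+o_j+t\le m_j-2g\qquad(0\le j\le d).\tag{3}$$
The right side is at most $n$ for $j=0$, and at most $b_j$ for $j\ge1$.

Associate with this choice the *window* of input positions $[o_0,\,o_0+t)$. By (3), dividing a position of the window successively by $b_1,\dots,b_d$, keeping the remainder each time, gives the quotients $i_1,\dots,i_d$. So the windows of different choices are disjoint.

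Let $A=\xi s^{o_0}$ with $0\le\xi<s^t$. We show by induction that $A_{v_j}=\gamma_j\xi s^{o_j}$. If this holds for $j-1$, then
$$A_{v_{j-1}}=(\gamma_{j-1}\xi s^{o_j})\,s^{i_jb_j}.$$
By (3), the first factor is less than $s^{b_j}$. It is therefore block $i_j$, and all other blocks are zero. Evaluation at $x_j$ gives the claim for $j$. In particular $A_v=\gamma_d\xi$, which determines $\xi$.

Now fix a processor $p$, and suppose it knows $\kappa$ digits of $A_v$. In some window it holds at most $Sm_v/\sigma_v$ digits. Let the remaining digits of that window vary, and set all other input digits to zero. Then $A_v$ takes at least $s^{\,t-Sm_v/\sigma_v}$ values.

The digits held by $p$ are fixed, so every vertex it knows is determined by the at most $Q$ words it receives. The digits of $A_v$ that it does not know have at most $s^{n_v-\kappa}$ assignments. Hence
$$t-Sm_v/\sigma_v\le wQ+n_v-\kappa,$$
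which gives $\kappa\le\kappa_v$. ∎

*Proof of Lemma 3.* Let $X$ be the set of digits of $A_v$ that $p$ does not know, so that $|X|\ge\varepsilon n_v/2$. Let $Z$ be the set of digits of $Z_v$ that it knows. Each digit of $Z_v$ is paired with all but at most $h_v$ digits of $A_v$, and hence with at least $\varepsilon n_v/4$ digits of $X$.

On a path in $G_v$ from $X$ to $Z$, take the first vertex known to $p$. It is inner and has a predecessor unknown to $p$, so $p$ received it. Thus the inner vertices received by $p$ dominate $Z$ with respect to $X$. Lemma 1 gives $r_{p,v}\ge\varepsilon|Z|/(4w)$. ∎

*Proof of Lemma 4.* In the summation trees, delete the edge from a vertex to its parent whenever some processor receives that vertex. This leaves at most $2n_v+r_v$ components.

The top vertex of a component is computed by some processor $p$. No other vertex of the component is ever received. Descending from the top, we see that $p$ computes every vertex of the component. Its products lie in one column, so they use distinct digits of $A_v$, all known to $p$. Each component therefore contains at most $\kappa$ of the $n_v^2$ products. ∎

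*Proof of Lemma 5.* Here hard means $(W,T)$-hard. Let $F$ consist of the hard standard sub-problems and the non-hard children of hard Toom sub-problems. This is an antichain. Its members are $(W/K,T/K)$-hard, because one step divides nominal size and support by at most $K$.

Write $\Psi(W,T)=\Psi_1+\Psi_2$, where $\Psi_1$ comes from standard and $\Psi_2$ from Toom sub-problems. By monotonicity of the weights, $F$ has weight at least $\Psi_1$.

Since $(2k-1)/k\ge3/2$, the children of hard Toom sub-problems have total nominal size at least $3\Psi_2/2$. Those that are themselves hard Toom sub-problems account for at most $\Psi_2$, and the others belong to $F$. So $F$ has weight at least $\max\{\Psi_1,\Psi_2/2\}\ge\Psi(W,T)/3$. ∎

## B Proof of Corollary 11

Since $n_0\le n/P$, no standard sub-problem is hard when $W\ge n/P$. If $z=0$, it follows that $W^*(S)=W^*(0)$, and Corollary 10(a) and (1) give the claim.

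Let $z\ge1$ and $\Lambda=\log_kP$. By Corollary 10(b), it suffices to estimate $W^*(S)$. For $W=n/P^x$ with fixed $x\in(0,1]$,
$$\frac{\Psi(W,S)}{W}=P^x\sum_{d<x\Lambda}\ \ \sum_{e\le\log_k(n/S)}k^{-d}N(d,e).$$
Stirling's formula gives $\log_kN(d,e)=\varphi(d,e)+O(\log(d+2))$ for $0\le e\le d$. Here $\varphi$ is extended continuously to the boundary and is homogeneous of degree one. The sum has $O(\Lambda^2)$ terms, so $\Psi(W,S)/W=P^{H(x)+o(1)}$, where
$$H(x)=x+\max_{0\le a\le x}\big(f(a)-a\big),\qquad f(a)=\max_{0\le b\le\min\{a,\theta\}}\varphi(a,b).$$

For fixed $a$, the function $\varphi(a,\cdot)$ is concave, with maximum $\omega a$ at $b=za/q$. Thus $f(a)=\omega a$ for $a\le q\theta/z$. For larger $a$,
$$f(a)=\varphi(a,\theta),\qquad f'(a)=\log_k\frac{ya}{a-\theta}.$$
The function $H$ is continuous and strictly increasing, with $H(0)=0$ and $H(1)>1$. Therefore $W^*(S)=n/P^{\tau+o(1)}$, where $H(\tau)=1$.

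If $y\ge k$, then $f'>1$ and $H=f$. The only other case is $k=z=2$, where $y=1$. There $f'(a)\ge1$ exactly when $a\le2\theta$, and $f(2\theta)=3\theta$. So $H(x)=f(x)$ for $x\le2\theta$, and $H(x)=x+\theta$ for $x\ge2\theta$. Solving $H(\tau)=1$ gives the three stated cases.

It remains to remove the $o(1)$ when the inequalities are strict.

**Case $\theta>z/(q\omega)$.** Let $d=\lfloor\log_qP\rfloor$. Among the sub-problems at depth $d$, the mean number of degenerate steps is $zd/q\le z\Lambda/(q\omega)$. By Markov's inequality, for large $P$ a constant fraction of them have at most $\log_k(n/(2S))=\theta\Lambda-O(1)$ such steps.

These form an antichain of $\Omega(P)$ sub-problems, each with support at least $2S$ and nominal size at least $n/P^{1/\omega}$. Theorem 6(i), with $W=n/(2P^{1/\omega})$ and $T=2S$, gives the lower bound $\Omega(n/P^{1/\omega})$. Theorem 9(ii) with a balanced layout, together with (1), matches it.

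**Case $k=z=2$ and $\theta<1/3$.** Let $D_e$ be the number of tosses of a fair coin that precede its $(e+1)$-st head. Then $\Pr[D_e=d]=\binom de2^{-d-1}$ and $\mathbb E D_e=2e+1$. For $W\ge n/P$,
$$\Psi(W,S)=n\sum_{e\le\log_2(n/S)}2^{e+1}\Pr\big[D_e<\log_2(n/W)\big]\le\frac{4n^2}{S}.$$

If also $W\le n^2/(PS)$, then $\log_2(n/W)\ge(1-\theta)\Lambda$, while $\mathbb E D_e\le2\theta\Lambda+1$. Since $2\theta<1-\theta$, Markov's inequality bounds each probability below by a positive constant for large $P$. So $\Psi(W,S)=\Omega(n^2/S)$ in this range, and $W^*(S)=\Theta(n^2/(PS))$. ∎
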